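# Sharp limits of nonconvex relaxation for the sparsest solution of unions of polytopes cut out by congruences

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Huang and Wang proved that, on a finite union of polytopes, concave approximations of the $\ell_0$-norm are exact once their parameter $p$ is below some $p^*>0$. We ask whether $p^*$ can be kept fixed while the bounding box, and with it the number of polytopes, grows. We consider polytopes cut out by linear congruences, with boxes of integer radius and bounded unpenalized variables. Let $s\ge1$ be the optimal sparsity. For real algebraic data and small $p$, independent of the box, every $\ell_p$ solution has at most
$$K(s)=\max_{1\le d\le s}\big(\lfloor (s/d)^d\rfloor+d-1\big)$$
nonzero entries, and this bound is attained. Thus exactness is guaranteed precisely when $s\le3$, and $K(s)$ grows like $e^{s/e}$. We also characterize the penalties that stay exact for all algebraic data, and show that no jointly continuous penalty does so for all real data. Finally, for almost every matrix and for an explicit one, we find the asymptotic value of $p^*$ for recovering $s$-sparse signals of growing amplitude from $m>2s$ modulo measurements.

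**Keywords** Nonconvex relaxation · Sparse solution · Subspace Theorem · Modulo compressive sensing

**Mathematics Subject Classification** 90C26 · 90C11 · 11J87

## 1 Introduction

Finding a feasible vector with the fewest nonzero entries is the basic problem of compressive sensing. A common approach replaces the counting function by a concave penalty such as $\sum_i|y_i|^p$. This is justified when the relaxed problem returns a sparsest point.

Fung and Mangasarian (2011) established this property for bounded polyhedra and small $p$, and Peng et al. (2015) did so for linear equations. You et al. (2019, Theorem 3.6) extended it to finite unions of polytopes and to a whole family $\mathcal F$ of penalties. Explicit estimates of $p^*$ for polyhedral problems appear in Peng et al. (2015), Wang et al. (2015) and Yang et al. (2022). The proof of You et al. relies on there being finitely many vertices, so it gives no control of $p^*$ as polytopes are added.

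We study how far finiteness can be dropped. A main example of You et al. is the phaseless constraint $|\Phi y|=b$, with one piece for each sign vector. Its infinite counterpart is the congruence $\Phi y-b\in\mathbb Z^m$, with one piece for each integer vector. Such constraints describe integer variables, lattice cosets and modulo measurements. In a box of radius $R$ they give finitely many polytopes, so some $p^*(R)>0$ exists. We ask whether one $p^*$ serves every integer $R$ large enough to admit a sparsest point, including $R=\infty$. With the unpenalized variables kept bounded, we obtain the following answers.

- For algebraic data and the $\ell_p$ penalty, the answer is yes when $s\le3$. In general, the worst-case number of nonzero entries for small $p$ is exactly $K(s)$. For each $s\ge4$, a single lattice coset attains $K(s)$ for every $p\in(0,1)$ when $R=\infty$. Its $p^*(R)$ has order $1/\ln R$ (Theorems 3.1 and 3.2).
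- A penalty in $\mathcal F$ gives a positive answer for all algebraic data if and only if it satisfies one further condition, (C4). The three penalties listed by You et al. all violate it, while $(t^p+p\sqrt t)/(1+p)$ satisfies it (Theorem 3.3).
- For rational data, every penalty in $\mathcal F$ works. For real data, every jointly continuous one fails on some instance with $s=2$ (Theorem 3.4).

Sparse points of lattices and semigroups have been studied by Aliev et al. (2017), and integer sparse recovery by Fukshansky et al. (2019). These works do not address the limit $p\downarrow0$. For modulo measurements, Prasanna et al. (2021) showed that $2s+1$ measurements are necessary and sufficient for $\ell_0$-minimization. Theorem 4.2 shows that $\ell_p$-minimization attains this number and determines asymptotically how small $p$ must be. Our number-theoretic tools, due to Liouville, Minkowski and Schmidt, are classical.

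Section 2 sets up the problem and two lemmas. Section 3 contains the main results. Section 4 treats mixed-integer constraints, modulo measurements and an example, and Sect. 5 concludes.

Throughout, $\|y\|$ is the infinity norm, $\|y\|_0$ is the number of nonzero entries, and $\|y\|_p^p=\sum_i|y_i|^p$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a unit vector and $\#S$ for the cardinality of $S$. The subvector and column submatrix indexed by $S$ are $y_S$ and $\Phi_S$. The letters $c,C$ denote positive constants that may change between occurrences. AM–GM is the inequality of arithmetic and geometric means.

## 2 Preliminaries

Let $\mathcal I$ be a finite set, and let each $\mathbb P_i\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ be a polyhedron. We allow $n_1=0$. Consider a nonempty set
$$\mathbb T=\bigcup_{i\in\mathcal I}\{(x,y)\in\mathbb P_i:\ l\le x\le u,\ \ A_ix+B_iy-b_i\in\mathbb Z^m\}\tag{1}$$
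and the problem
$$\min\ \|y\|_0\quad\text{s.t.}\quad(x,y)\in\mathbb T.\tag{2}$$
The data are called *algebraic* (respectively *rational*) if the entries of $l,u,A_i,B_i,b_i$ and the coefficients defining each $\mathbb P_i$ are real algebraic (respectively rational) numbers.

Let $s$ be the optimal value of (2), and put $\mathbb T_R=\{(x,y)\in\mathbb T:\|y\|\le R\}$. Let $R_0$ be the least positive integer for which $\mathbb T_{R_0}$ contains an optimal solution of (2), and fix such a solution $(x^*,y^*)$. The radius $R$ always ranges over
$$\mathcal R=\{R_0,R_0+1,\dots\}\cup\{\infty\}.$$

Following You et al. (2019), let $\mathcal F$ consist of the functions $f(t;p)$, for $t\ge0$ and $0<p<1$, with these properties:

- **(C1)** $f(\cdot\,;p)$ is strictly increasing and strictly concave;
- **(C2)** $f(0;p)=0$, and $0<f(t;p)\le1$ for $0<t\le1$;
- **(C3)** $f(t;p)\to1$ as $p\downarrow0$, for each $t>0$.

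Their examples are $t/(t+p)$, $1-e^{-t/p}$ and $t^p$. The relaxation of (2) is
$$\min\ F_p(y):=\sum_{i=1}^{n_2}f(|y_i|;p)\quad\text{s.t.}\quad(x,y)\in\mathbb T_R.\tag{3}$$
Since $F_p$ is lower semicontinuous, (3) has an optimal solution when $R$ is finite. For $f=t^p$, coercivity gives one when $R=\infty$ too.

**Definition 2.1** Problem (3) is *exact* if all its optimal solutions solve (2). It is *uniformly exact* if there is $p^*>0$ such that it is exact for all $p<p^*$ and all $R\in\mathcal R$. For finite $R$, let $p^*(R)$ be the largest $\bar p\le1$ such that (3) is exact for all $p<\bar p$.

**Remark 2.1** For finite $R$, the set $\mathbb T_R$ is a finite union of polytopes. Introduce $v\in[0,1]^{n_2}$ with $|y_i|\le Rv_i$, and penalize $v$ by $f(Rt;p)/f(R;p)\in\mathcal F$. Theorem 3.6 of You et al. (2019) then gives $p^*(R)>0$.

There may now be infinitely many vertices, but finitely many formulas describe them.

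**Lemma 2.1** *There is a finite set of matrix pairs $(L,H)$, depending only on the data and with entries in the field they generate, with the following property. For any $f\in\mathcal F$, $p$ and $R$, every optimal solution of (3) satisfies, after a feasible change of its $x$-block,*
$$(x,y)=Lw,\qquad w=H(x,y,1)\tag{4}$$
*for one of these pairs and some $w\in\mathbb Z^{m+2}$ with last entry $1$.*

*If the data are algebraic, there is also a positive integer $D$, depending only on the data, such that each nonzero entry of an optimal $y$ satisfies*
$$|y_i|\ge\max\{2,\|y\|\}^{-D}.\tag{5}$$
*If the data are rational, each such entry satisfies $|y_i|\ge c$, where $c>0$ depends only on the data.*

**Proof** Suppose $(x,y)$ lies in the $i$-th set of (1), and put $z=A_ix+B_iy-b_i$. Let $O$ be a closed orthant containing $y$. The polyhedron
$$\Pi=\{(x',y')\in\mathbb P_i:\ l\le x'\le u,\ y'\in O,\ \|y'\|\le R,\ A_ix'+B_iy'=b_i+z\}$$
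is contained in $\mathbb T_R$. Since $F_p$ is strictly concave on $O$, the vector $y$ is an extreme point of the projection of $\Pi$ onto the second block. The points of $\Pi$ above $y$ therefore form a nonempty bounded face. Change $x$ so that $(x,y)$ is a vertex of this face, and hence of $\Pi$.

This vertex is the unique solution of $n_1+n_2$ independent tight constraints. Put $\rho=R$ if one of them has the form $\pm y_j\le R$, and $\rho=0$ otherwise. Let $w=(z,\rho,1)$. The left sides of these constraints come from a finite list, and their right sides come from a finite list of linear forms in $w$. Solving gives $(x,y)=Lw$. The relations $z=A_ix+B_iy-b_i$ and $\rho\in\{0,\pm y_j\}$ give $H$.

Now suppose the data generate a number field of degree $g$. Choose a positive integer $\Delta$ such that all the matrices $\Delta L$ have algebraic integer entries. If $y_i\ne0$, then $\Delta y_i$ is a nonzero algebraic integer whose conjugates have modulus at most $C\|w\|$. Its field norm has modulus at least $1$, so $|y_i|\ge c\|w\|^{1-g}$. By (4), $\|w\|\le C\max\{1,\|y\|\}$. Both remaining claims follow. □

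We use the following form of the Subspace Theorem.

**Theorem 2.1** (Schmidt 1972) *Let $U_1,\dots,U_\nu$ be linearly independent linear forms in $\nu\ge2$ variables with algebraic coefficients, and let $\varepsilon>0$. The nonzero $w\in\mathbb Z^\nu$ with $\prod_i|U_i(w)|<\|w\|^{-\varepsilon}$ lie in finitely many proper rational subspaces.*

**Lemma 2.2** *Every sequence of integer vectors with $\|w^j\|\to\infty$ has a subsequence with the following property. Let $V$ be its real span and $\nu=\dim V$. If $U_1,\dots,U_\nu$ have real algebraic coefficients and are linearly independent on $V$, then for each $\varepsilon>0$,*
$$\prod_{i=1}^\nu|U_i(w^j)|\ge\|w^j\|^{-\varepsilon}\quad\text{for all large }j.$$

**Proof** Take a rational subspace $V$ of least dimension that contains infinitely many terms, and keep only those terms. Each proper rational subspace of $V$ contains finitely many of them, so they span $V$. If $\nu=1$, then $|U_1(w^j)|\to\infty$. Otherwise, apply Theorem 2.1 with $\varepsilon/2$, using a basis of the lattice of integer points of $V$ as coordinates. This change of coordinates alters norms by a bounded factor. □

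## 3 Relationship between the solutions of problems (2) and (3)

For $s\ge1$, define
$$K(s)=\max_{d\in\{1,\dots,s\}}\big(\lfloor(s/d)^d\rfloor+d-1\big).\tag{6}$$
Its first values are:

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $K(s)$ | 1 | 2 | 3 | 5 | 7 | 10 | 14 | 20 |

The choice $d=1$ gives $K(s)\ge s$, and $d=2$ gives $K(s)>s$ for $s\ge4$. Maximizing $d\ln(s/d)$ gives $K(s)=(1+o(1))e^{s/e}$.

**Theorem 3.1** *Suppose the data are algebraic, $s\ge1$ and $f(t;p)=t^p$. There is $p^*>0$ such that, for all $p<p^*$ and $R\in\mathcal R$, every optimal solution of (3) satisfies $\|y\|_0\le K(s)$. In particular, (3) is uniformly exact when $s\le3$.*

**Proof** Otherwise there are $p_j\to0$, radii $R_j$ and optimal solutions $(x^j,y^j)$ with $\|y^j\|_0>K(s)$. Optimality gives
$$\|y^j\|_{p_j}^{p_j}\le\|y^*\|_{p_j}^{p_j}\to s.$$
Pass to a subsequence along which the support $S$ of $y^j$ is fixed, (4) holds with one pair $(L,H)$ and vectors $w^j$, and the limits $a_i=\lim_j|y_i^j|^{p_j}$ exist. With $k=\#S$, we have
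$$k>s,\qquad\sum_{i\in S}a_i\le s.\tag{7}$$

If $w^j$ had a constant subsequence, then $a_i=1$ for all $i\in S$, contrary to (7). Thus $\|w^j\|\to\infty$, and we pass to the subsequence of Lemma 2.2, with span $V$. Since $\|w^j\|\le C\max\{1,\|y^j\|\}$,
$$\limsup_j\|w^j\|^{p_j}\le s.\tag{8}$$

Let $X_i$ and $Y_i$ be the linear forms given by the rows of $L$, so that $X_i(w^j)=x_i^j$ and $Y_i(w^j)=y_i^j$. Let $E(w)$ be the last entry of $w$. The linear identity $w=H(Lw,E(w))$ holds at each $w^j$, and hence on $V$. Therefore the forms $X_i,Y_i,E$ span the dual of $V$. Moreover, $Y_i$ is nonzero on $V$ exactly when $i\in S$.

Choose $i_0\in S$ with $a_{i_0}$ least. Extend $Y_{i_0}$ to a maximal subfamily $\{Y_i:i\in J\}$ that is independent on $V$, and put $d=\#J$. This subfamily can be completed to a basis of the dual of $V$ using some of the $X_i$ and $E$. The added forms are bounded along the sequence. Lemma 2.2 therefore gives, for each $\varepsilon>0$ and all large $j$,
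$$\prod_{i\in J}|y_i^j|\ge c\|w^j\|^{-\varepsilon}.$$
Raise this to the power $p_j$, use (8), and then let $\varepsilon\downarrow0$. We obtain $\prod_{i\in J}a_i\ge1$.

By (7), the choice of $i_0$ and AM–GM,
$$s\ \ge\sum_{i\in J\setminus\{i_0\}}a_i+(k-d+1)a_{i_0}\ \ge\ d\,(k-d+1)^{1/d}.$$
Hence $d\le s$ and $k\le\lfloor(s/d)^d\rfloor+d-1\le K(s)$, a contradiction. □

We next show that the bound is attained even when every polytope is a single point. By a *lattice coset* we mean a set $y^*+G\mathbb Z^k\subset\mathbb R^k$ with $G$ invertible. It has the form (1), with $n_1=0$ and the single constraint $G^{-1}y-G^{-1}y^*\in\mathbb Z^k$.

Given real numbers $\theta_0=1,\theta_1,\dots,\theta_{d-1},\beta$ and $q=(q_0,\dots,q_{d-1})\in\mathbb Z^d$, write
$$\omega(q)=\beta+\sum_{i=0}^{d-1}\theta_iq_i,\qquad y(q)=\omega(q)\mathbf 1+\sum_{i=1}^{d-1}q_ie_i\in\mathbb R^k.\tag{9}$$
The last $k-d+1$ entries of $y(q)$ all equal $\omega(q)$.

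**Proposition 3.1** *Let $2\le d\le s<k$ and $M>0$. Suppose $\theta_0,\dots,\theta_{d-1},\beta$ are linearly independent over $\mathbb Q$. There is a lattice coset $\mathbb T\subset\mathbb R^k$ such that:*

1. *it contains $y^*=\gamma(e_1+\dots+e_s)$ for some $\gamma>M$;*
2. *all its other points have $k$ nonzero entries;*
3. *it contains $y(q)$ for every $q\in\mathbb Z^d$.*

*If the $\theta_i$ and $\beta$ are algebraic, the data can be chosen algebraic.*

**Proof** The real algebraic numbers have infinite dimension over $\mathbb Q$. So we can choose real algebraic $\gamma>M$ and $\tau_{d+1},\dots,\tau_{k-1}$ such that the $\theta_i$, $\beta$, $\gamma$ and the $\tau_j$ are together linearly independent over $\mathbb Q$. Put
$$g_0=\mathbf 1,\qquad g_j=\theta_j\mathbf 1+e_j\quad(1\le j<d),\qquad g_d=\beta\mathbf 1-y^*.$$
The vectors $g_0,\dots,g_{d-1}$ are independent, and each has equal $d$-th and $k$-th entries. These two entries differ for $g_d$, so $g_0,\dots,g_d$ are independent. Complete them to a basis with rational vectors $v_{d+1},\dots,v_{k-1}$ that have no zero entry. Put $g_j=\tau_jv_j$ for $j>d$, and let $\mathbb T=y^*+\sum_j\mathbb Zg_j$.

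The $i$-th entry of $y^*+\sum_jq_jg_j$ is
$$\sum_{j<d}q_j\theta_j+q_d\beta+(1-q_d)y_i^*+\sum_{j>d}q_j(v_j)_i\tau_j,$$
with the integer $q_i$ added when $i<d$. Suppose this entry vanishes. The coefficients of $\beta$ and the $\tau_j$ give $q_j=0$ for $j\ge d$. The coefficient of $\gamma$ then gives $i>s\ge d$, so no $q_i$ was added. Hence $q_0=\dots=q_{d-1}=0$. This proves the second property. For the third, take $q_d=1$ and $q_j=0$ for $j>d$. □

The next estimate is a standard transference argument (see Cassels 1957). We prove it with an explicit constant.

**Proposition 3.2** *Let $d\ge2$, $\theta_i=2^{i/d}$, $\beta\in\mathbb R$ and $C_d=(4d)^d$. For every real $Q\ge1$, there is $q\in\mathbb Z^d$ with*
$$\|y(q)\|\le C_dQ,\qquad|\omega(q)|\le C_dQ^{1-d}.$$

**Proof** Put $\xi(q)=\sum_i\theta_iq_i$. The points
$$\big(q_1/Q,\dots,q_{d-1}/Q,\ Q^{d-1}\xi(q)\big),\qquad q\in\mathbb Z^d,$$
form a lattice of determinant $1$. Consider a nonzero point of norm $\lambda$. Then $\xi(q)$ is a nonzero algebraic integer with $|\xi(q)|\le\lambda Q^{1-d}$. Its other $d-1$ conjugates have modulus at most
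$$|\xi(q)|+4\sum_{i\ge1}|q_i|\le4d\lambda Q.$$
Taking the field norm gives $1\le\lambda^d(4d)^{d-1}$, so $\lambda\ge1/(4d)$.

By Minkowski's second theorem, the product of the successive minima in the infinity norm is at most $1$. The lattice thus has $d$ independent vectors of norm at most $(4d)^{d-1}$. Rounding coefficients shows that every point of $\mathbb R^d$ is within $C_d/8$ of the lattice. Apply this to $(0,\dots,0,-\beta Q^{d-1})$ and use (9). □

**Theorem 3.2** *Let $s\ge4$ and $f(t;p)=t^p$. There are a lattice coset in $\mathbb R^{K(s)}$, with algebraic data and optimal sparsity $s$, and a constant $C$ such that:*

(i) *for every $p\in(0,1)$ and every $R\in\mathcal R$ with $R\ge Cs^{1/p}$, including $R=\infty$, all optimal solutions of (3) have $K(s)$ nonzero entries;*

(ii) *$p^*(R)=\Theta(1/\ln R)$ as $R\to\infty$.*

*The lower bound in (ii) holds for every instance with algebraic data and positive optimal sparsity.*

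**Proof** Let $k=K(s)$, and let $d$ attain the maximum in (6). Since $k>s$, we have $d\ge2$. Put $r=k-d+1$, so that $dr^{1/d}\le s$. Apply Proposition 3.1 with $\theta_i=2^{i/d}$, a real algebraic $\beta\notin\mathbb Q(2^{1/d})$ and $M=C_d$.

Given $p$, apply Proposition 3.2 with $Q=r^{1/(dp)}\le s^{1/p}$. The resulting point satisfies $\|y(q)\|\le C_ds^{1/p}$ and
$$\|y(q)\|_p^p\le C_d^p\big((d-1)r^{1/d}+r\cdot r^{(1-d)/d}\big)=C_d^p\,dr^{1/d}<\gamma^ps=\|y^*\|_p^p.$$
So $y^*$ is not optimal, and every other point has $k$ nonzero entries. This proves (i), and it gives $p^*(R)\le\ln s/\ln(R/C_d)$ for large $R$.

For the lower bound, we combine (5) with the comparison used by Peng et al. (2015). Take any instance with algebraic data and $s\ge1$. If $2\le R<\infty$ and an optimal solution has more than $s$ nonzero entries, then $(s+1)R^{-Dp}\le sR^p$. Hence
$$p^*(R)\ge\frac{\ln(1+1/s)}{(D+1)\ln R}.\qquad\square$$

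In this example, the relaxation accepts a few large entries in exchange for many small ones. The following condition rules out such an exchange.

- **(C4)** For every positive integer $D$, and all sequences $p_j\to0$ and $Q_j\ge1$ with $f(Q_j;p_j)$ bounded, $f(Q_j^{-D};p_j)\to1$.

**Theorem 3.3** *Let $f\in\mathcal F$. Problem (3) is uniformly exact for every set (1) with algebraic data if and only if $f$ satisfies (C4).*

**Proof** Assume (C4). Suppose there are $p_j\to0$, radii $R_j$ and optimal solutions with $\|y^j\|_0\ge s+1$. Put $Q_j=\max\{2,\|y^j\|\}$. Then
$$f(Q_j;p_j)\le\max\{f(2;p_j),F_{p_j}(y^*)\},$$
which is bounded. By (5),
$$(s+1)f(Q_j^{-D};p_j)\le F_{p_j}(y^j)\le F_{p_j}(y^*).$$
The left side tends to $s+1$ and the right side tends to $s$, a contradiction.

Conversely, suppose (C4) fails. Along a subsequence, there are $\Gamma,\delta>0$ with
$$f(Q_j;p_j)\le\Gamma,\qquad f(Q_j^{-D};p_j)\le1-\delta.$$
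Choose $k\ge D+2$ so large that $D\Gamma+(k-D)(1-\delta)<k-1$. Apply Proposition 3.1 with $d=D+1$, $s=k-1$, $M=1$, $\theta_i=2^{i/d}$ and a real algebraic $\beta\notin\mathbb Q(2^{1/d})$. Divide the coset by $C_d$.

By Proposition 3.2, the scaled coset contains points $y^j$ with $\|y^j\|\le Q_j$ and
$$F_{p_j}(y^j)\le D\Gamma+(k-D)(1-\delta).$$
The value of $F_{p_j}$ at its unique sparsest point tends to $k-1$. Thus, for large $j$, problem (3) with $p=p_j$ is not exact for any finite $R\in\mathcal R$ with $R\ge Q_j$. □

**Remark 3.1** Take $D=1$. The choice $Q=2^{1/p}$ shows that $t^p$ violates (C4), and $Q=1/p$ does the same for $t/(t+p)$ and $1-e^{-t/p}$. In contrast,
$$f(t;p)=\frac{t^p+p\sqrt t}{1+p}$$
belongs to $\mathcal F$ and satisfies (C4). Indeed, $f(Q;p)\le\Gamma$ implies $Q\le(2\Gamma/p)^2$, so $f(Q^{-D};p)\ge(p/(2\Gamma))^{2Dp}/(1+p)\to1$.

It remains to consider rational data and arbitrary real data. The construction below is in the spirit of Khintchine's singular systems.

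**Theorem 3.4** *Let $f\in\mathcal F$.*

(i) *If the data are rational, or if $s\le1$, then (3) is uniformly exact.*

(ii) *Suppose $f$ is jointly continuous on $[0,\infty)\times(0,1)$, and let $k\ge3$. There is a real lattice coset in $\mathbb R^k$ with $s=2$ such that, for every sufficiently small $p$ and all sufficiently large finite $R$ (depending on $p$), every optimal solution of (3) has $k$ nonzero entries.*

**Proof** (i) For rational data, Lemma 2.1 gives $\|y\|_0f(c;p)\le F_p(y^*)$ at every optimal solution. By (C3), this forces $\|y\|_0\le s$ for small $p$. If $s\le1$, then $F_p(y)\le F_p(y^*)$ implies $\|y\|\le\|y^*\|\le R_0$, so Remark 2.1 applies with $R=R_0$.

(ii) We construct an irrational $\alpha$ by its continued fraction. Write its convergents as $N_j'/N_j$, and put $\eta_j=N_j\alpha-N_j'$. We use the standard facts
$$\frac1{2N_{j+1}}<|\eta_j|<\frac1{N_{j+1}},\qquad\operatorname{dist}(n\alpha,\mathbb Z)\ge|\eta_j|\quad(0<n<N_{j+1}).\tag{10}$$
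Each new denominator can be made as large as we wish. We require $N_{j+1}\ge(j+1)N_j$.

After choosing $N_j$, use (C3) to choose $\pi_j\in(0,1)$, with $\pi_j\downarrow0$, such that
$$f(3N_j;p)\le5/4\qquad(0<p\le\pi_j).$$
After choosing $\pi_{j+1}$, use joint continuity to choose $N_{j+2}$ so large that
$$f(2/N_{j+2};p)\le1/(4k)\qquad(\pi_{j+1}\le p\le\pi_j).$$

In (9), take $d=2$, $\theta_1=\alpha$ and $\beta=-\sum_{j\ge1}\eta_j$. Put $q^j=(-\sum_{i\le j}N_i',\ \sum_{i\le j}N_i)$. Then
$$N_j\le q_1^j\le2N_j,\qquad|\omega(q^j)|=\Big|\sum_{i>j}\eta_i\Big|\le2/N_{j+2}.$$

The numbers $1,\alpha,\beta$ are independent over $\mathbb Q$. Otherwise $n\beta+n'\alpha\in\mathbb Z$ for some integers $n\ge1$ and $n'$. Then $(nq_1^j-n')\alpha\equiv n\omega(q^j)\pmod 1$, and $0<nq_1^j-n'<N_{j+1}$ for large $j$. By (10), $N_{j+2}\le4nN_{j+1}$, contrary to the growth condition.

Now apply Proposition 3.1 with $s=2$. For $p\in[\pi_{j+1},\pi_j]$ we have $F_p(y(q^j))\le3/2$, whereas $F_p(y^*)\to2$ as $p\downarrow0$. For small $p$, the point $y^*$ is therefore not optimal once $R\ge3N_j$. □

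## 4 Two important classes of problems and an example

### 4.1 Partially sparse solutions of mixed-integer systems

The bound $K(s)$ does not depend on the number $m$ of congruences. This relies on the box for $x$. We now delete $l\le x\le u$ from (1) and assume only that
$$\|x\|\le C(1+\|y\|)\quad\text{on }\mathbb T.\tag{11}$$
This permits $m$ unbounded integer variables that do not appear in the objective.

**Theorem 4.1** *Assume (11), algebraic data, $m\ge2$ and $s\ge2$. For all small $p$, every minimizer of $\|y\|_p^p$ over $\mathbb T$ satisfies*
$$\|y\|_0\le K_m(s):=1+\Big\lfloor\frac{(m-1)^{m-1}}{m^m}\,s^m\Big\rfloor.$$
*For each such $m$ and $s$, some instance attains equality for every $p\in(0,1)$.*

**Proof** Note that $K_m(s)-1=\lfloor\max_{a\ge1}(s-a)a^{m-1}\rfloor$, with the maximum at $a=s(m-1)/m$. In particular, $K_m(s)\ge s$.

The proof of (4) applies with $\rho=0$, because (11) keeps the face above $y$ bounded. Suppose the bound fails along $p_j\to0$, and define $S,k,a_i,i_0,w^j,V$ as in Theorem 3.1. Now $\dim V\le m+1$. Put $a=\max_ia_i$. By (4), (11) and $\|w^j\|\to\infty$, we have $a\ge1$ and $\limsup_j\|w^j\|^{p_j}\le a$.

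By (7), $a_{i_0}<1$, so $Y_{i_0}$ is not a multiple of $E$ on $V$. Complete $Y_{i_0},E$ to a basis of the dual of $V$ with at most $m-1$ coordinate forms. Lemma 2.2 gives $a_{i_0}a^{m-1}\ge1$. Hence $s\ge a+(k-1)a^{1-m}$, which yields $k\le K_m(s)$, a contradiction.

For sharpness, put $k=K_m(s)$. Let $\mathbb T$ consist of $(0,\ e_1+\dots+e_s)$ and all $(x,y)\in\mathbb Z^m\times\mathbb R^k$ with
$$\max_{1\le i<m}x_i\ge1,\qquad\max_{1\le i<m}|x_i|\le y_1,\qquad y_2=\dots=y_k=\sum_{i=0}^{m-1}2^{i/m}x_i.$$
This set has the required form and satisfies (11). Every point of the second kind has $\|y\|_0=k$.

Let $a=s(m-1)/m$ and $Q=a^{1/p}\ge1$. Minkowski's linear forms theorem gives a nonzero $x\in\mathbb Z^m$ with $|x_i|\le Q$ for $i\ge1$ and $|\sum_i2^{i/m}x_i|<Q^{1-m}$. Some $x_i$ with $i\ge1$ is nonzero, and after a change of sign it is positive. Taking $y_1=Q$ gives a feasible value below $a+(k-1)a^{1-m}\le s$. So every minimizer is of the second kind. □

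### 4.2 Sparsest solutions of modulo measurements

Let $\Phi\in\mathbb R^{m\times n}$ with $n\ge m$. To recover a sparse vector $v$ from $\Phi v$ modulo $1$, consider
$$\min\ \|y\|_p^p\quad\text{s.t.}\quad\Phi y-\Phi v\in\mathbb Z^m.\tag{12}$$
Call $\Phi$ *admissible* if, for every $S$ with $\#S=m$, the matrix $\Phi_S$ is invertible and for each $\varepsilon>0$ there is $c_\varepsilon>0$ with
$$\prod_{i\in S}|(\Phi_S^{-1}z)_i|\ge c_\varepsilon\|z\|^{-\varepsilon}\qquad(0\ne z\in\mathbb Z^m).\tag{13}$$
Estimates of this kind are known in the geometry of numbers (see Skriganov 1998). We prove the two cases we need.

**Proposition 4.1** *Almost every $\Phi$ is admissible. So is every matrix whose entries are the square roots of $mn$ distinct primes.*

**Proof** Let $G$ be uniform on $[-T,T]^{m\times m}$. For fixed $z\ne0$, the variables $(Gz)_i/\|z\|$ are independent and have densities at most $1/(2T)$. Their absolute moments of order $-\tau$ are therefore uniformly bounded for each $0<\tau<1$. Markov's inequality gives
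$$\Pr\Big(\prod_i|(Gz)_i|\le\|z\|^{-\varepsilon}\Big)\le C\|z\|^{-\tau(m+\varepsilon)}.$$
This is summable over $z$ when $\tau$ is close to $1$. Almost surely, none of the products is zero. The first claim follows from the Borel–Cantelli lemma, since $T$ is arbitrary and matrix inversion preserves null sets.

For the second claim, let $W$ be a rational $m\times\nu$ matrix of rank $\nu$, and let $\#J=m-\nu$. Then $\det[W,\Phi_J]$ is a nonzero multilinear rational polynomial in the entries of $\Phi$. Its value is nonzero, because the square roots of distinct squarefree positive integers are independent over $\mathbb Q$ (Besicovitch 1940). Thus $\Phi_S$ is invertible, and any $\nu$ of the forms $(\Phi_S^{-1}z)_i$ are independent on any rational subspace of dimension $\nu$. In particular, the product in (13) never vanishes.

If (13) failed, there would be $\|z^j\|\to\infty$ with the product below $\|z^j\|^{-\varepsilon}$. Pass to a subsequence on which the order of the $m$ factors is fixed, and apply Lemma 2.2. For large $j$, the $\nu$ smallest factors have product at least $\|z^j\|^{-\varepsilon/m}$. The full product is at least the $(m/\nu)$-th power of this bound, hence at least $\|z^j\|^{-\varepsilon}$. This is a contradiction. □

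For $M\ge1$, let $p_s^*(M)$ be the largest $\bar p\le1$ such that, for all $p<\bar p$, every $v$ with $\|v\|_0\le s$ and $\|v\|\le M$ is the unique solution of (12).

**Theorem 4.2** *Let $\Phi$ be admissible, $s\ge1$ and $m\ge2s+1$. Then $p_s^*(M)>0$ for every $M\ge1$, and*
$$\lim_{M\to\infty}p_s^*(M)\ln M=\kappa:=\Big(1-\frac sm\Big)\ln\frac{m-s}{s}.$$

**Proof** Suppose recovery fails for signals $v^j$ with $\|v^j\|_0\le s$ and $\|v^j\|\le M_j$, at exponents $p_j\to0$ with $M_j^{p_j}\to\mu\in[1,\infty)$. We show that $\ln\mu\ge\kappa$. Since $\kappa>0$, this proves both $p_s^*(M)>0$ and $\liminf p_s^*(M)\ln M\ge\kappa$.

Choose a feasible $y^j\ne v^j$ with no larger objective value. Put $h^j=y^j-v^j$ and $z^j=\Phi h^j\in\mathbb Z^m$. After passing to a subsequence, a fixed set $S_0$ of size $s$ contains the support of $v^j$, and a fixed set $S$ indexes the $m$ largest entries of $h^j$ in modulus. Then, for some $C\ge1$,
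$$\|\Phi_S^{-1}z^j-h_S^j\|=\|\Phi_S^{-1}\Phi_{S^c}h^j_{S^c}\|\le C\min_{i\in S}|h_i^j|.\tag{14}$$

If $z^j=0$, then (14) and the subadditivity of $t^p$ give
$$\|y^j\|_{p_j}^{p_j}-\|v^j\|_{p_j}^{p_j}\ \ge\sum_{i\notin S_0}|h_i^j|^{p_j}-\sum_{i\in S_0}|h_i^j|^{p_j}\ \ge\big((m-s)C^{-p_j}-s\big)\|h^j\|^{p_j}.$$
This is positive for large $j$, which is impossible. So we may assume $z^j\ne0$.

Pass to limits $a_i=\lim_j|y_i^j|^{p_j}$. Then $\sum_ia_i\le s\mu$, and $\|z^j\|^{p_j}$ is bounded. By (13) and (14), $\prod_{i\in S}|h_i^j|\ge c\|z^j\|^{-\varepsilon}$ for each $\varepsilon>0$, with $c$ depending on $\varepsilon$. Hence
$$\liminf_j\prod_{i\in S}|h_i^j|^{p_j}\ge1.$$

Let $J=\{i\in S\cap S_0:a_i<\mu\}$ and $t=\#J\le s$. The upper limit of $|h_i^j|^{p_j}$ is at most $\mu$ for $i\in J$, and at most $a_i$ for $i\in S\setminus J$. Thus $\prod_{i\in S\setminus J}a_i\ge\mu^{-t}$. By AM–GM,
$$s\mu\ge(m-t)\mu^{-t/(m-t)}\ge(m-s)\mu^{-s/(m-s)}.$$
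This gives $\ln\mu\ge\kappa$.

For the reverse inequality, let $S=\{1,\dots,m\}$ and $C_0=|\det\Phi_S|^{-1/(m-s)}$. Minkowski's linear forms theorem gives a nonzero $z\in\mathbb Z^m$ such that $h=\Phi_S^{-1}z$ satisfies
$$|h_i|\le M\quad(i\le s),\qquad|h_i|\le C_0M^{-s/(m-s)}\quad(s<i\le m).$$
Since $\|z\|\le CM$, (13) gives $\prod_{i\le s}|h_i|\ge cM^{s-\varepsilon}$.

Put $v=-\sum_{i\le s}h_ie_i$ and $y=\sum_{s<i\le m}h_ie_i$. Then $y$ is feasible for (12). At $p=\lambda/\ln M$, as $M\to\infty$,
$$\|v\|_p^p\ge se^{\lambda(1-\varepsilon/s)}-o(1),\qquad\|y\|_p^p\le(m-s)e^{-\lambda s/(m-s)}+o(1),$$
where the first bound uses AM–GM. For $\lambda>\kappa$ and small $\varepsilon$, the vector $v$ is therefore not optimal when $M$ is large. Hence $\limsup p_s^*(M)\ln M\le\kappa$. □

**Remark 4.1** The competitor $y$ above tends to zero. The same limit therefore holds if any box $\|y\|\le R$ with $R\ge M$ is added to (12). For these finite unions of polytopes, Theorem 4.2 thus gives the asymptotically best constant that serves all the signals in question.

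### 4.3 An example

**Example 4.1** For irrational $\alpha$, consider the subset of $\mathbb R^k$
$$\mathbb T^k(\alpha)=\{(1,\dots,1,0)\}\cup\{(q,\omega,\dots,\omega):\ q\in\mathbb Z,\ q\ge1,\ \omega-q\alpha\in\mathbb Z\}.$$
Its unique sparsest point is the first one, so $s=k-1$. Take $f=t^p$, $R=\infty$ and $\alpha=\sqrt2$.

**Case 1: $s=3$.** Every point of the second kind satisfies $q|\omega|>1/3$. This is clear for $q=1$. For $q\ge2$, the inequality $q|\omega|\le1/3$ would give
$$1\le|(q\sqrt2-\omega)^2-2q^2|\le\frac{2\sqrt2}3+\frac1{36}<1.$$
By AM–GM, $q^p+3|\omega|^p>2\sqrt3\cdot3^{-p/2}$. So the relaxation is exact for all $p\le\ln(4/3)/\ln3\approx0.26$.

**Case 2: $s=4$.** For any $p\in(0,1)$, Dirichlet's theorem gives a point of the second kind with $q\le2^{1/p}$ and $|\omega|<2^{-1/p}$. Its value is less than $2+4\cdot\frac12=4$. So every optimal solution has $5=K(4)$ nonzero entries, for every $p$.

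**Remark 4.2** Our proof of Theorem 3.1 does not compute $p^*$, and this example shows what computing it would involve. Let $\alpha$ be any real algebraic irrational, and let $p^*\le1$ be valid for $\mathbb T^4(\alpha)$. Suppose $|\alpha-r/q|\le q^{-3}$ for integers $r$ and $q\ge3$. At $p=\ln2/\ln q$, the corresponding point has value at most $2+3/4<3$. Hence $p\ge p^*$, that is,
$$q\le2^{1/p^*}.$$
An algorithm producing a valid $p^*$ would therefore make Roth's theorem effective, with exponent $3$, for all real algebraic irrationals. To our knowledge, no such effective result is available.

## 5 Conclusions

We determined how far the exactness theorem for finite unions of polytopes extends to the sets (1). For rational data it extends to every penalty in $\mathcal F$. For algebraic data it extends precisely to the penalties satisfying (C4), and for arbitrary real data it extends to no jointly continuous penalty. For algebraic data and the $\ell_p$ penalty, the worst-case number of nonzero entries as $p\downarrow0$ is exactly $K(s)$.

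You et al. (2019) suggested seeking an analytic expression for $p^*$. Theorem 4.2 gives an asymptotic one for modulo measurements with admissible matrices. Remark 4.2 shows that a computable bound independent of the box, for all algebraic data with $s=3$, would yield an effective form of Roth's theorem. All our results concern global minimizers, and we make no claim about the cost of finding them.

## References

- Aliev I, De Loera JA, Oertel T, O'Neill C (2017) Sparse solutions of linear Diophantine equations. SIAM J Appl Algebra Geom 1:239–253
- Besicovitch AS (1940) On the linear independence of fractional powers of integers. J Lond Math Soc 15:3–6
- Cassels JWS (1957) An introduction to Diophantine approximation. Cambridge University Press, Cambridge
- Fukshansky L, Needell D, Sudakov B (2019) An algebraic perspective on integer sparse recovery. Appl Math Comput 340:31–42
- Fung GM, Mangasarian OL (2011) Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. J Optim Theory Appl 151:1–10
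- Peng J, Yue S, Li H (2015) NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. IEEE Trans Inf Theory 61:4028–4033
- Prasanna D, Sriram C, Murthy CR (2021) On the identifiability of sparse vectors from modulo compressed sensing measurements. IEEE Signal Process Lett 28:131–134
- Schmidt WM (1972) Norm form equations. Ann Math 96:526–551
- Skriganov MM (1998) Ergodic theory on SL(n), Diophantine approximations and anomalies in the lattice point problem. Invent Math 132:1–72
- Wang C, Yue S, Peng J (2015) When is P such that $l_0$-minimization equals to $l_p$-minimization. arXiv:1511.07628
- Yang L, Chen X, Xiang S (2022) Sparse solutions of a class of constrained optimization problems. Math Oper Res 47; arXiv:1907.00880
- You G, Huang ZH, Wang Y (2019) The sparsest solution of the union of finite polytopes via its nonconvex relaxation. Math Methods Oper Res 89:485–507
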